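\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,times}

\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}

\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{The Price of Decentralizing Dominant Resource Fairness on Heterogeneous Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The DRFH mechanism shares a heterogeneous cloud by solving one linear program that couples all users and all servers. We ask how much of the DRFH share survives when placement is decided without this coupling. We answer the question for divisible tasks with positive demands and any fixed number $m\ge2$ of resources, up to factors that depend only on $m$. Suppose that the ratio between any two resources varies by a factor of at most $K$ across servers, and let $L=1+\log_2K$. If each server allocates without seeing the other servers, the best worst-case loss is $\Theta(L^{m-1})$. If each user spreads its tasks without seeing the other users, it is only $\Theta(L^{m/2-1})$. In the second case we also find the tight joint dependence on $K$ and the number of servers. For two resources, a placement rule that never inspects a load gives every user a tenth of its DRFH share on every cluster, and keeps envy-freeness and truthfulness. The Best-Fit heuristic proposed with DRFH can lose a factor of $\Omega(\sqrt K)$ in the same setting.
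\end{abstract}

\section{Introduction}

A fair scheduler for a heterogeneous cloud decides how much each user receives and on which servers. DRFH, the extension of Dominant Resource Fairness (DRF) \cite{DRF} due to Wang, Li and Liang \cite{DRFH}, makes both decisions in one linear program. The answer to the first is a single number, the common global dominant share $g$. The answer to the second is a table with a row for every user and a column for every server. Any entry of the table may depend on all demands and all capacities.

Two shortcuts are examined in \cite{DRFH}. One runs DRF on each server separately, and is shown there to be inefficient. The other, Best-Fit, sends a task to a server whose free resources are in similar proportions to the task's demand. It performs well in simulations but comes with no guarantee. These findings leave open whether some other per-server rule would do well, and how far one can get by matching demands to hardware.

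We therefore ask the following question. {\em If $g$ is announced, how well can the table be filled one column at a time, or one row at a time?} Under a {\em server-local} rule, each server fills its column knowing the users but not the other servers. Under an {\em oblivious} rule, each user fills its row knowing the servers but not the other users. An oblivious rule needs no load information, and never has to move tasks when users join or leave. We say that a rule has {\em loss} $\alpha$ if it always secures a share of $g/\alpha$ for every user.

We work in the model of \cite{DRFH}, with divisible tasks and positive demands, and we take capacities to be positive. There are $k$ servers and a fixed number $m\ge2$ of resources. The ratio between any two resources varies across servers by a factor of at most $K$, while server sizes are unrestricted. Let $L=1+\log_2K$. We prove that the best oblivious loss, in the worst case over clusters, is $\Theta(\Phi)$, where
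\begin{equation}
\label{eq:phi}
\Phi=\sqrt{\min\{k,L^{\lfloor m/2\rfloor-1}\}\cdot\min\{k,L^{\lceil m/2\rceil-1}\}}~.
\end{equation}
We also prove that the best server-local loss is $\Theta(L^{m-1})$ when the numbers of servers and users are unrestricted. Table~\ref{tbl} lists the main cases. Throughout the paper, hidden constants depend only on $m$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\footnotesize
\caption{Best worst-case loss relative to DRFH.}
\label{tbl}
\begin{tabular}{|l||c|c|c|}
\hline
{\bf Rule} & $m=2$ & $m=3$ & $m\ge4$\\
\hline
Server-local, $k$ unrestricted & $\Theta(L)$ & $\Theta(L^2)$ & $\Theta(L^{m-1})$\\
\hline
Oblivious, $k$ unrestricted & $\le10$ & $\Theta(\sqrt L)$ & $\Theta(L^{m/2-1})$\\
\hline
Oblivious, $K$ unrestricted & $\le10$ & $\Theta(\sqrt k)$ & $\Theta(k)$\\
\hline
\end{tabular}
\end{table}

One rule attains all the oblivious bounds. It gives every server a weight, computed once from the hardware. A user's tasks are then spread in proportion to the weighted {\em square} of the number of them that each server could hold. We show that for suitable weights the loss is at most $m$ times the norm of a symmetric matrix. For two resources this norm is at most $5$. For more resources the matrix is dominated by a sum of block matrices, in which every block comes from a two-resource cluster. Counting the blocks gives \eqref{eq:phi}.

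\section{Related Work}

Work on fair sharing after \cite{DRFH} has mostly concerned which shares to award. Friedman {\em et al.}~\cite{CDRF} obtain sharing incentives on multiple machines, and Wang {\em et al.}~\cite{TSF} treat placement constraints. Khamse-Ashari {\em et al.}~\cite{PSDSF} give a per-server mechanism with a distributed implementation. Their servers use each user's total allocation over the cluster, so the mechanism is not server-local in our sense. The inefficiency of particular local policies is shown in \cite{DRFH,LT}. Our lower bound covers all server-local rules.

Oblivious placement follows the idea of oblivious routing \cite{Racke}. The closest earlier result is due to Christodoulou, Koutsoupias and Kov\'acs \cite{CKK10}. They split each job among $k$ unrelated machines in proportion to the squared speeds. They show that this has makespan ratio $(k+1)/2$, and that no rule treating jobs independently does better. We take the squares from their work. Applied to our model, their bound gives loss $O(k)$, or $O(L^{m-1})$ after merging similar servers. Proportional splitting with machine weights appears in \cite{LLMV,CP}, where the weights are fitted to a workload. Ours must serve all workloads at once. Our oblivious lower bound uses a complete bipartite pattern of servers. For three resources it reduces to the star used in \cite{CKK21} against local truthful mechanisms. That dense bipartite patterns first appear with four coordinates is familiar from the dimension theory of graphs \cite{AFT}.

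Online load balancing allows the scheduler to inspect loads. For indivisible permanent tasks on heterogeneous multi-resource servers, the optimal ratio is $\Theta(\log k+\log m)$ \cite{IKPS}, where the $\log k$ lower bound uses a growing number of resources. If tasks may depart, unrelated machines force a ratio of $\Omega(k/\log k)$ \cite{AAER}, while a linear hierarchy of servers admits ratio $e$ for divisible tasks \cite{BFN}. We know of no published constant bound for arbitrary two-resource clusters, and of no published tight bound in terms of $K$.

\section{System Model and Decentralized Rules}

\subsection{Basic Setting}

A {\em cluster} consists of servers $S=\{1,\dots,k\}$ offering resources $R=\{1,\dots,m\}$, where $m\ge2$. Server $l$ has a positive capacity vector $\vc_l$. Unless other units are stated, each resource has total capacity $1$. The {\em heterogeneity} of the cluster is
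\[
\max_{l,j\in S}\ \max_{r,s\in R}\ \frac{c_{lr}/c_{ls}}{c_{jr}/c_{js}}~.
\]
It is unchanged by rescaling a server or a resource. We write $K$ for an upper bound on it, and $L=1+\log_2K$.

User $i$ has a positive {\em normalized demand} $\vd_i$, whose largest entry is $1$. An allocation gives it $g_{il}\vd_i$ in server $l$, and its {\em global dominant share} is $\sum_lg_{il}$. The allocation is feasible if $\sum_ig_{il}\vd_i\le\vc_l$ for all $l$. The {\em DRFH share} $g$ is the largest share that a feasible allocation can give to all users at once.

A {\em bundle} is a positive vector $\vz\in\mathbb R^m$. A finite family of bundles $(\vz_i)$ {\em fits} if there are $q_{il}\ge0$ with $\sum_lq_{il}=1$ for all $i$ and $\sum_iq_{il}\vz_i\le\vc_l$ for all $l$. Let
\[
h_l(\vz)=\min_{r\in R}c_{lr}/z_r
\]
be the number of copies of $\vz$ that server $l$ can hold. Then $\vz\le\vc_l/h_l(\vz)$. Also $1/h_l(\vz)\le\sum_rz_r/c_{lr}$, so for any $q_i\ge0$,
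\begin{equation}
\label{eq:scalar}
\sum_iq_i\vz_i\le\vc_l\quad\Longrightarrow\quad\sum_i\frac{q_i}{h_l(\vz_i)}\le m~.
\end{equation}

\subsection{Oblivious and Server-Local Rules}

\begin{definition}
An {\em oblivious rule} for a cluster assigns to each normalized demand $\vd$ a probability vector $(p_l(\vd))_{l\in S}$. It has {\em loss} at most $\alpha$ if the allocation
\begin{equation}
\label{eq:alloc}
g_{il}=p_l(\vd_i)\,g/\alpha
\end{equation}
is feasible for every population of users, where $g$ is the DRFH share of that population.
\end{definition}

Equal shares in \eqref{eq:alloc} are no restriction. If the same splits allow any shares of at least $g/\alpha$, they allow \eqref{eq:alloc}.

\begin{definition}
A {\em server-local rule} is a function, common to all servers, that maps $\vc_l$, the list of demands, the DRFH share $g$ and the bound $K$ to amounts $(g_{il})_i$ that are feasible in server $l$. It has {\em loss} at most $\alpha$ if every user receives a share of at least $g/\alpha$, for every population and every cluster of heterogeneity at most $K$.
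\end{definition}

We extend an oblivious rule to bundles by $p(\gamma\vd)=p(\vd)$ for $\gamma>0$. Its loss can then be described without reference to $g$.

\begin{lemma}
\label{lem:fit}
An oblivious rule has loss at most $\alpha$ if and only if every family $(\vz_i)$ that fits satisfies
\begin{equation}
\label{eq:load}
\sum_ip_l(\vz_i)\vz_i\le\alpha\vc_l,\quad\forall l\in S~.
\end{equation}
\end{lemma}

{\bf Proof:}
The bundles $g\vd_i$ fit, so \eqref{eq:load} makes \eqref{eq:alloc} feasible. Conversely, suppose that the bundles $\vz_i=\gamma_i\vd_i$ fit. For small $\epsilon>0$, create $\lfloor\gamma_i/\epsilon\rfloor$ users with demand $\vd_i$ for each $i$. This population has $g\ge\epsilon$. Feasibility of \eqref{eq:alloc} gives $\sum_i\epsilon\lfloor\gamma_i/\epsilon\rfloor p_l(\vd_i)\vd_i\le\alpha\vc_l$. Now let $\epsilon\to0$.
\qed

Condition \eqref{eq:load} is invariant under a change of units. We may therefore drop the normalization of capacities when studying oblivious rules.

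\subsection{Best-Fit and Its Inefficiency}

Best-Fit DRFH \cite{DRFH} repeatedly serves the user with the lowest share. With two resources, say CPU and memory, it considers the servers that have room for the user's next task. It picks the one whose ratio of free memory to free CPU is closest, in absolute difference, to the ratio of the task. Although it sees the loads, it can fall far short of DRFH.

\begin{proposition}[Loss of Best-Fit]
For every $K\ge27$, there is an instance with two resources, two servers, two users and heterogeneity $K$ in which Best-Fit, with sufficiently small tasks, gives some user a share below $8g/\sqrt K$.
\end{proposition}

{\bf Proof:}
Let $q=\sqrt{K/3}\ge3$. We use unnormalized (CPU, memory) units, which does not affect the choices of Best-Fit. The servers are $(q,q)$ and $(1,3q^2)$. The tasks of users 1 and 2 are $\epsilon(1,q^2)$ and $\epsilon(1,1)$, so their dominant resources are memory and CPU, respectively. Giving server 2 to user 1 and server 1 to user 2 shows that $g\ge q/(3q+1)\ge3/10$.

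The free ratio of server 1 never exceeds $1$, and that of server 2 is $3q^2$ while it is unused. Both users therefore go to server 1 until some task finds no room there. At that moment server 1 has less than $\epsilon q^2$ free memory. User 1 has a share of at most $1/(3q+1)$, and user 2 is ahead by at most one task. Afterwards user 2 obtains at most $1+\epsilon q^2$ further CPUs. For small $\epsilon$, its final share is below $4/(3q)$, because $\frac1{3q+1}+\frac1{q+1}<\frac4{3q}$. Finally, $4/(3q)\le40g/(9q)<8g/\sqrt K$.
\qed

\section{Weighted-Square Placement and Its Properties}

In this section, we define our oblivious rule, bound its loss, and show that the bound is optimal up to a constant factor.

\subsection{Weighted-Square Placement}

Given nonnegative server weights $\vv\ne\mathbf 0$, the {\em weighted-square rule} is
\begin{equation}
\label{eq:rule}
p_l(\vz)=\frac{(v_lh_l(\vz))^2}{\sum_{j\in S}(v_jh_j(\vz))^2}~.
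\end{equation}

For example, take the two-server instance of \cite{DRFH}. It has $\vc_1=(1/7,6/7)$ and $\vd_1=(1/5,1)$, with server 2 and user 2 as mirror images. Here $h_1(\vd_1)=5/7$ and $h_2(\vd_1)=1/7$, so equal weights send $25/26$ of each user's tasks to the server that suits it. This split leaves room for $26/3$ tasks per user. DRFH schedules $10$, and per-server DRF schedules $6$.

To choose the weights, we define the {\em exposure} of server $l$ and a symmetric $k\times k$ matrix $W=W(\vv)$ by
\begin{align*}
E_l(\vv)&=\sum_{j\in S}\sup_{\vz}\,p_l(\vz)\frac{h_j(\vz)}{h_l(\vz)}~,\\
W_{lj}&=\sup_{\vz}\sqrt{p_l(\vz)p_j(\vz)}~.
\end{align*}
The $j$th term of $E_l$ is the largest load that the rule puts on $l$ from a bundle that just fills $j$. It is finite, since all ratios $h_j/h_l$ are at most $\Gamma=\max_{j,l,r}c_{jr}/c_{lr}$. For positive weights, \eqref{eq:rule} gives $p_lh_j/h_l=(v_l/v_j)\sqrt{p_lp_j}$, and hence
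\begin{equation}
\label{eq:eigen}
E_l(\vv)=v_l\sum_jW_{lj}/v_j~.
\end{equation}

\begin{lemma}
\label{lem:exposure}
The loss of \eqref{eq:rule} is at most $m\max_lE_l(\vv)$.
\end{lemma}

{\bf Proof:}
Let $(\vz_i)$ fit, with fractions $q_{ij}$. By \eqref{eq:scalar},
\[
\sum_i\frac{p_l(\vz_i)}{h_l(\vz_i)}
=\sum_j\sum_i\frac{q_{ij}}{h_j(\vz_i)}\cdot\frac{p_l(\vz_i)h_j(\vz_i)}{h_l(\vz_i)}
\le mE_l~.
\]
Since $\vz_i\le\vc_l/h_l(\vz_i)$, condition \eqref{eq:load} follows.
\qed

We next equalize the exposures. Below, $\norm{\cdot}$ denotes the Euclidean norm of a vector or the spectral norm of a matrix.

\begin{lemma}
\label{lem:balance}
There are positive weights $\vv$, called {\em balanced}, for which all exposures have a common value $\lambda\le\norm{W(\vv)}$.
\end{lemma}

{\bf Proof:}
Restrict $\vv$ to the unit simplex. The expression $p_lh_j/h_l$ is a continuous function of $\vv$ and of the vector $(h_i/\max_{i'}h_{i'})_{i\in S}$, which lies in the compact set $[1/\Gamma,1]^k$. Hence $E_l$ is continuous. Moreover, $E_l(\vv)=0$ exactly when $v_l=0$.

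The sets $C_l=\{\vv:E_l(\vv)=\max_jE_j(\vv)\}$ are therefore closed, and every $\vv$ lies in some $C_l$ with $v_l>0$. The KKM lemma \cite{KKM} states that closed subsets of the simplex with this property have a common point. At that point all exposures equal some $\lambda>0$, so all weights are positive. By \eqref{eq:eigen}, $(1/v_l)_l$ is an eigenvector of $W$ with eigenvalue $\lambda$.
\qed

It remains to bound $\norm{W(\vv)}$. We do this for all positive $\vv$, so we need no further information about the balanced weights.

\subsection{Analysis for Two Resources}

The key estimate is an inequality of Hardy type, which we prove by Schur's test.

\begin{lemma}
\label{lem:two}
Let $a_l,b_l>0$ and $f_l(t)=\min\{a_l,b_l/t\}$ for $l\in S$. The matrix with entries
\[
B_{lj}=\sup_{t>0}\frac{f_l(t)f_j(t)}{\sum_if_i(t)^2}
\]
satisfies $\norm B\le5$.
\end{lemma}

{\bf Proof:}
Put $t=e^s$ and $s_l=\ln(b_l/a_l)$, so that $tf_l(t)^2=a_lb_le^{-|s-s_l|}$. Define
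\[
F(s)=\sum_ia_ib_ie^{-|s-s_i|},\quad
\pi_l(s)=\frac{a_lb_le^{-|s-s_l|}}{F(s)}~.
\]
Then $B_{lj}=\sup_s\sqrt{\pi_l(s)\pi_j(s)}$. Let $\mu_l=\pi_l(s_l)$, and let $\rho(s)=\sum_{i:s_i>s}\pi_i(s)$, which lies in $[0,1]$.

Away from the points $s_i$ we have $(\ln F)'=2\rho-1$, and so
\begin{equation}
\label{eq:deriv}
(\ln\pi_l)'=\begin{cases}2(1-\rho),&s<s_l;\\-2\rho,&s>s_l.\end{cases}
\end{equation}
It follows that $\rho'=2\rho(1-\rho)$ between these points. At a point $s$, the function $\rho$ drops by $\sum_{i:s_i=s}\mu_i$. We change coordinates to the nondecreasing function
\[
T(s)=\int_0^s2\rho(1-\rho)~,\qquad T_l=T(s_l)~.
\]

Both rates in \eqref{eq:deriv} are at least $T'$ in absolute value. Thus $\pi_l(s)\le\mu_le^{-|T(s)-T_l|}$, and the triangle inequality gives
\begin{equation}
\label{eq:decay}
B_{lj}\le\sqrt{\mu_l\mu_j}\,e^{-|T_l-T_j|/2}~.
\end{equation}
Since $\rho$ stays in $[0,1]$, its total drop on an interval $[s,s']$ exceeds its total rise by at most $1$. That is,
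\[
\sum_{j:\,s\le s_j\le s'}\mu_j\le T(s')-T(s)+1~.
\]
Fix $l$ and $x\ge0$. Apply this inequality to the smallest and largest $s_j$ with $|T_j-T_l|\le x$. We find that these indices $j$ have $\sum_j\mu_j\le2x+1$. Writing $e^{-y/2}=\int_y^\infty\frac12e^{-x/2}dx$, we obtain
\[
\sum_j\mu_je^{-|T_l-T_j|/2}\le\int_0^\infty\tfrac12e^{-x/2}(2x+1)\,dx=5~.
\]
With \eqref{eq:decay}, this shows that $\sum_jB_{lj}\sqrt{\mu_j/\mu_l}\le5$ for every $l$. So $B$ is similar to a nonnegative matrix with row sums at most $5$, and its spectral radius is at most $5$. As $B$ is symmetric, $\norm B\le5$.
\qed

\begin{proposition}[Two resources]
\label{prop:two}
On every two-resource cluster, the weighted-square rule with balanced weights has loss at most $10$.
\end{proposition}

{\bf Proof:}
Every bundle is proportional to some $\vz=(1,t)$, and $v_lh_l(\vz)=\min\{v_lc_{l1},v_lc_{l2}/t\}$. Hence $\norm W\le5$ by Lemma~\ref{lem:two}. Apply Lemmas~\ref{lem:exposure} and~\ref{lem:balance}.
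\qed

\subsection{Analysis for Any Number of Resources}

For a nonempty set $I\subseteq R$, two servers have the same {\em $I$-shape} if their capacity vectors, restricted to $I$, are proportional. Let $\sigma_I$ be the number of distinct $I$-shapes in the cluster. In particular, $\sigma_I=1$ when $|I|=1$.

\begin{lemma}
\label{lem:blocks}
For all positive weights,
\[
\norm W\le5\sum_{\emptyset\ne I\subsetneq R}\sqrt{\sigma_I\,\sigma_{R\setminus I}}~.
\]
\end{lemma}

{\bf Proof:}
We first narrow down the bundles that matter for $W_{lj}$. Given $\vz$, let
\begin{equation}
\label{eq:meet}
\vz'=\frac{\vc_l}{h_l(\vz)}\wedge\frac{\vc_j}{h_j(\vz)}~,
\end{equation}
where $\wedge$ is the coordinatewise minimum. Since $\vz'\ge\vz$, passing to $\vz'$ increases no $h_i$. By \eqref{eq:meet}, it does not decrease $h_l$ or $h_j$. Hence it does not decrease $p_l$ or $p_j$.

Let $R_l$ and $R_j$ be the sets of coordinates in which the first and the second vector of \eqref{eq:meet} attain the minimum. These sets cover $R$. Both are nonempty, since a resource attaining the minimum in $h_l(\vz)$ belongs to $R_l$, and likewise for $j$. If $R_l\ne R$, let $I=R_l$. Otherwise, let $I=R\setminus\{r\}$ for some $r\in R_j$. In both cases $I$ is a nonempty proper subset of $R$, and
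\begin{equation}
\label{eq:split}
\vz'\propto\vc_l\mbox{ on }I,\qquad\vz'\propto\vc_j\mbox{ on }R\setminus I~.
\end{equation}
For each nonempty proper $I$, let $W^I_{lj}$ be the supremum of $\sqrt{p_lp_j}$ over bundles satisfying \eqref{eq:split}. We have shown that $0\le W\le\sum_IW^I$ entrywise, so $\norm W\le\sum_I\norm{W^I}$.

Now fix $I$. Group the rows of $W^I$ by $I$-shape and its columns by $(R\setminus I)$-shape. Consider the block whose rows have shape $\vx$ and whose columns have shape $\vy$. Up to scaling, all its entries are suprema over the same bundles $\vz=(\vx,t\vy)$, $t>0$. On these bundles every server $i\in S$ has $v_ih_i(\vz)=\min\{a_i,b_i/t\}$, where
\[
a_i=v_i\min_{r\in I}c_{ir}/x_r,\qquad b_i=v_i\min_{r\notin I}c_{ir}/y_r~.
\]
The block is thus a submatrix of a matrix $B$ as in Lemma~\ref{lem:two}, and its norm is at most $5$.

Finally, split unit vectors $\xi$ and $\eta$ into parts $\xi_\vx$ and $\eta_\vy$ along the row and column groups. By the Cauchy--Schwarz inequality,
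\[
\xi^TW^I\eta\le5\sum_\vx\norm{\xi_\vx}\sum_\vy\norm{\eta_\vy}\le5\sqrt{\sigma_I\,\sigma_{R\setminus I}}~.
\]
Summing over $I$ completes the proof.
\qed

\begin{proposition}[Oblivious upper bound]
\label{prop:upper}
Consider a cluster with at most $k$ servers and heterogeneity at most $K$. Round all capacities down to powers of $2$. The weighted-square rule of the rounded cluster, with balanced weights, has loss $O(\Phi)$ on the original cluster.
\end{proposition}

{\bf Proof:}
Let $\hat\vc_l$ be the rounded capacities. If a family fits the original cluster, then half of it fits the rounded one. Since $\hat\vc_l\le\vc_l$, rounding costs at most a factor of $2$ in \eqref{eq:load}.

Fix resources $r$ and $s$. As $l$ varies, $\log_2(c_{lr}/c_{ls})$ stays in an interval of length $\log_2K$. The integer $\log_2(\hat c_{lr}/\hat c_{ls})$ differs from it by less than $1$, and so takes at most $\log_2K+3\le3L$ values. An $I$-shape is determined by $|I|-1$ such ratios. The rounded cluster therefore has
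\[
\sigma_I\le\min\{k,(3L)^{|I|-1}\}~.
\]
The exponents for $I$ and $R\setminus I$ add up to $m-2$. The function $a\mapsto\log\min\{k,L^a\}$ is concave. Hence, among integers $a,b\ge0$ with $a+b=m-2$, the product $\min\{k,L^a\}\min\{k,L^b\}$ is largest when $|a-b|\le1$. Thus $\sigma_I\sigma_{R\setminus I}\le3^{m-2}\Phi^2$. By Lemmas~\ref{lem:exposure}, \ref{lem:balance} and~\ref{lem:blocks}, the loss is at most $10m\,2^m3^{m/2-1}\Phi$.
\qed

\subsection{A Matching Lower Bound}

Both of our lower bounds use a large set of vectors that are poor substitutes for one another. Let $M=2\cdot4^m$. For integers $1\le q\le m$ and $t\ge1$, let $X(q,t)$ consist of the vectors $(M^{e_1},\dots,M^{e_q})$ with
\[
e_1,\dots,e_{q-1}\in\{0,\dots,t-1\},\qquad e_1+\dots+e_q=0~.
\]
This set has $t^{q-1}$ elements. Their entries lie in $[1/Q,Q]$, where $Q=M^{m(t-1)}$.

\begin{lemma}
\label{lem:lattice}
For every $\vx\in X(q,t)$,
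\[
\sum_{\vy\in X(q,t)}\min_ry_r/x_r\le2~.
\]
\end{lemma}

{\bf Proof:}
The term $\vy=\vx$ is $1$. For $\vy\ne\vx$, the integers $\delta_r=\log_M(x_r/y_r)$ sum to zero and are not all zero. So $\tau=\max_r\delta_r\ge1$, and the term of $\vy$ is $M^{-\tau}$. The $q$ nonnegative integers $\tau-\delta_r$ sum to $q\tau$. A given $\tau$ therefore arises from at most $\binom{q\tau+q-1}{q-1}\le4^{m\tau}$ vectors $\vy$. These terms add up to at most $\sum_{\tau\ge1}2^{-\tau}=1$.
\qed

\begin{proposition}[Oblivious lower bound]
For all $k\ge2$ and $K\ge1$, there is a cluster with at most $k$ servers and heterogeneity at most $K$ on which every oblivious rule has loss $\Omega(\Phi)$.
\end{proposition}

{\bf Proof:}
Let $t=1+\lfloor(\log_MK)/(4m)\rfloor$, so that $t=\Omega(L)$ and $Q^4\le K$. Choose $X\subseteq X(\lfloor m/2\rfloor,t)$ and $Y\subseteq X(\lceil m/2\rceil,t)$ as large as possible subject to $|X|,|Y|\le k/2$. Then $\sqrt{|X||Y|}=\Omega(\Phi)$. Put $\gamma=\sqrt{|Y|/|X|}$.

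The cluster has a {\em left} server $\gamma(\vx,Q\mathbf1)$ for each $\vx\in X$, and a {\em right} server $(Q\mathbf1,\vy)$ for each $\vy\in Y$. Here $\mathbf1$ is an all-ones vector of the appropriate length. The heterogeneity is at most $Q^4$. Consider a rule of loss $\alpha$, and let $P(\vx,\vy)$ be the fraction of the bundle $(\vx,\vy)$ that it sends to left servers.

Fix $\vx$. The bundles $(\vx,\vy)$, $\vy\in Y$, fit, one in each right server. All of them demand $\vx$ of the first $\lfloor m/2\rfloor$ resources. By \eqref{eq:load}, the fractions sent to the left server of $\vx'$ total at most $\alpha\gamma\min_rx'_r/x_r$. Lemma~\ref{lem:lattice} then gives
\[
\sum_{\vy\in Y}P(\vx,\vy)\le2\alpha\gamma~.
\]
Next fix $\vy$. The bundles $\gamma(\vx,\vy)$, $\vx\in X$, fit, one in each left server. The same argument, applied to the right servers and the remaining resources, gives
\[
\sum_{\vx\in X}\bigl(1-P(\vx,\vy)\bigr)\le2\alpha/\gamma~.
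\]
Sum the first inequality over $\vx$ and the second over $\vy$, and add. We get
\[
|X||Y|\le2\alpha\bigl(\gamma|X|+|Y|/\gamma\bigr)=4\alpha\sqrt{|X||Y|}~,
\]
so $\alpha\ge\sqrt{|X||Y|}/4$.
\qed

\subsection{Analysis of Fairness Properties}

Oblivious placement gives up Pareto optimality. It keeps the other two properties that \cite{DRFH} regards as essential, as well as population monotonicity.

\begin{proposition}[Fairness and truthfulness]
Fix a cluster and an oblivious rule of loss at most $\alpha$. The mechanism \eqref{eq:alloc} is envy-free, truthful and population monotone.
\end{proposition}

{\bf Proof:}
Suppose that a user with true demand $\vd$ is handed $g'_l\vd'$ in each server $l$. The share it can use is $(\sum_lg'_l)\min_rd'_r/d_r$, which depends only on the total and not on the placement. So, for any reports, the value of any user's allocation to any user is exactly $1/\alpha$ times its value under DRFH. All three properties are inequalities between such values. They hold for DRFH by \cite[Propositions 1, 3 and 7]{DRFH}.
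\qed

\section{Server-Local Allocation and Its Limits}

We now let the servers decide. Dividing each server equally among classes of similar users turns out to be optimal up to a constant factor.

\begin{proposition}[Server-local upper bound]
There is a server-local rule with loss at most $2m^2L^{m-1}$.
\end{proposition}

{\bf Proof:}
All resources have the same total, so for any $r,s$ some server $j$ has $c_{jr}\le c_{js}$. Hence $c_{lr}\le Kc_{ls}$ for all $l$. A normalized demand $\vd$ has an entry equal to $1$, so raising its entries to at least $1/K$ does not change $h_l(\vd)$. Let $\hat\vd$ be obtained by doing this and then rounding up to powers of $2$. We have $h_l(\hat\vd)\le h_l(\vd)\le2h_l(\hat\vd)$.

Users with the same $\hat\vd$ form a class, and the number of classes is $N\le mL^{m-1}$. If user $i$ is in a class of size $\nu$, server $l$ gives it $h_l(\vd_i)/(N\nu)$. This uses at most $\vc_l/(N\nu)$, so the allocation is feasible.

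By \eqref{eq:scalar}, DRFH gives the whole class of $i$ a share of at most $2mh_l(\hat\vd_i)\le2mh_l(\vd_i)$ in server $l$. Therefore $\nu g\le2m\sum_lh_l(\vd_i)$, and user $i$ receives at least $g/(2mN)$.
\qed

\begin{proposition}[Server-local lower bound]
For every $K\ge1$, every server-local rule has loss $\Omega(L^{m-1})$, when the numbers of servers and users are unrestricted.
\end{proposition}

{\bf Proof:}
Let $t=1+\lfloor(\log_MK)/(11m)\rfloor$, $X=X(m,t)$ and $N=|X|=t^{m-1}$. Then $N=\Omega(L^{m-1})$, $N\le Q$ and $Q^{11}\le K$. We show that the loss is at least $N/(4m)$. Every loss is at least $1$, so we may assume that $N>m$. In particular, $t\ge2$ and $Q\ge M^m\ge16m^2$.

We build one population and several clusters. We use units in which every resource has total capacity $C=4mQ^3$ in every cluster. For each $\vx\in X$ there is a group of $\max_rx_r$ users, each with normalized demand $\vx/\max_rx_r$. The group size is an integer, being a nonnegative power of $M$. Giving every user the share $1/C$ amounts to giving every group $\vx$ one copy of the bundle $\vx$.

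Let $\delta=Q^{-2}$, and let $\vw_r$ have entry $1$ in coordinate $r$ and $Q^2$ elsewhere. For $\vx\in X$ and $\theta\in[0,1]$, the cluster $\mathcal C(\vx,\theta)$ contains the following for each $r\in R$.
\begin{itemize}
\item A total capacity of $2\theta x_r\vw_r$, cut into {\em standard} servers $\delta\vw_r$ of kind $r$ and at most one smaller {\em remainder} server proportional to $\vw_r$.
\item One {\em filler} server, with $\delta$ of every resource other than $r$, and enough of $r$ to bring its total to $C$.
\end{itemize}
The other servers hold at most $2mQ^3+m\delta\le3mQ^3$ of resource $r$, so the filler is well defined. Within any server, capacities differ by a factor of at most $C/\delta=4mQ^5$. The heterogeneity is thus at most $16m^2Q^{10}\le K$. A filler or remainder server has at most $\delta$ of some resource. It therefore holds at most $\delta Q\le1/N$ copies of $\vx$.

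We next choose $\theta$ so that the DRFH share reveals nothing about $\vx$. For $\theta=0$ only fillers are present, and $g\le m/(NC)<1/C$. For $\theta=1$, assign each $\vy\in X$ to a kind $r$ minimizing $y_r/x_r$. We have $\vy\le y_r\vw_r$. By Lemma~\ref{lem:lattice}, the values $y_r$ assigned to kind $r$ total at most $2x_r$. So all bundles of $X$ fit together, and $g\ge1/C$. Cutting a server into proportional pieces does not change $g$. Hence $g$ is the value of a feasible and bounded linear program whose right-hand side is affine in $\theta$, and it is continuous in $\theta$. Choose $\theta_\vx$ with $g=1/C$.

A standard server of kind $r$ now receives the same input in all the clusters $\mathcal C(\vx,\theta_\vx)$. Let $\phi_{r\vy}$ be the fraction of its resource $r$ that the rule gives to group $\vy$ on this input. Since $\sum_r\sum_\vy\phi_{r\vy}\le m$, some $\vx$ has $\sum_r\phi_{r\vx}\le m/N$.

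Consider the cluster $\mathcal C(\vx,\theta_\vx)$ for this $\vx$. The standard servers of kind $r$ give group $\vx$ at most $2x_r\phi_{r\vx}$ of resource $r$, and hence at most $2\phi_{r\vx}$ copies of $\vx$. The fillers and remainders add at most $2m/N$ copies. The group receives at most $4m/N$ copies in all, so one of its users has a share of at most $4mg/N$.
\qed

\section{Practical Considerations}

We return to the weighted-square rule and discuss what is needed to run it.

\subsection{Computing the Weights}

Lemma~\ref{lem:balance} only asserts that balanced weights exist, but a simple iteration comes close to the same guarantee. Let $\Lambda$ be the bound on $\norm W$ from Lemma~\ref{lem:blocks}, or $\Lambda=5$ if $m=2$. Fix $0<\epsilon\le1$ and start with all weights equal to $1$. While some server has $E_l(\vv)>(1+\epsilon)^2\Lambda$, divide its weight by $1+\epsilon$.

\begin{proposition}[Computation]
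The iteration stops after $O(k\log(k\Gamma)/\epsilon)$ steps, with a rule of loss at most $(1+\epsilon)^2m\Lambda$. Each step takes a number of arithmetic operations and square roots that is polynomial in $k$ and $m$.
\end{proposition}

{\bf Proof:}
Let $\vv^*$ be balanced weights with largest entry $1$, and let $\lambda\le\Lambda$ be their common exposure. Suppose that $\vv\ge\vv^*$ and $v_l\le(1+\epsilon)v_l^*$. Then \eqref{eq:rule} gives $E_l(\vv)\le(1+\epsilon)^2\lambda$, so $v_l$ is not reduced. Hence $\vv\ge\vv^*$ holds throughout.

For any bundle, some $l$ has $p_l\ge h_l/\sum_jh_j$, which shows that $\lambda\ge1$. Keeping only a server of weight $1$ in the denominator of \eqref{eq:rule} gives $E_l(\vv^*)\le k\Gamma^2(v_l^*)^2$. Thus $v_l^*\ge1/(\Gamma\sqrt k)$ for all $l$, which bounds the number of steps. The loss follows from Lemma~\ref{lem:exposure}.

By \eqref{eq:eigen}, a step only requires the entries of $W$. By \eqref{eq:meet}, $W_{lj}$ is a supremum over the bundles $\vc_l\wedge t\vc_j$, $t>0$. The range of $t$ splits into at most $km^2+1$ intervals, on each of which every $h_i$ is constant or proportional to $1/t$. On such an interval, $\sqrt{p_lp_j}$ is a constant times $t^\beta/(at^2+b)$, with $\beta\in\{0,1,2\}$ and $a,b\ge0$. Its supremum is its limit at an endpoint or its value at $t=\sqrt{b/a}$.
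\qed

\subsection{Changing Users and Indivisible Tasks}

Condition \eqref{eq:load} holds for every family that fits. Propositions~\ref{prop:two} and~\ref{prop:upper} therefore also cover weighted users and users with finitely many tasks. When the population changes, only the shares are recomputed. A user's holdings on all servers are then multiplied by one common factor, so it never gives up one server in order to gain another.

Small indivisible tasks can be placed by sampling. Fix a set of tasks that would still fit if multiplied by $2\alpha$, and suppose that each task is at most $\epsilon\vc_l$ for every $l$. Send each task $\vz$ independently to server $l$ with probability $p_l(\vz)$. By \eqref{eq:load}, every resource of every server is at most half full in expectation. The Chernoff bound and a union bound show that some capacity is exceeded with probability at most $km\,e^{-1/(6\epsilon)}$. We make no claim for large indivisible tasks.

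\section{Concluding Remarks}

For divisible tasks and a fixed number of resources, we have determined the worst-case cost of two ways to decentralize DRFH. Servers acting alone lose $\Theta(L^{m-1})$. Users acting alone lose $\Theta(\Phi)$, which is $\Theta(L^{m/2-1})$ for large clusters and at most $10$ for two resources. We have not optimized the constants, and we have not evaluated the rule on traces. The best constant for two resources remains open, as does the correct dependence on $m$ when the number of resources grows.

\end{document}
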